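# A Short Proof of the Face Theorem for a Linear Multilevel Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson proved that the feasible set of a linear multilevel programming problem, in which each lower-level planner optimizes given the earlier decisions, is a union of faces of the constraint polyhedron, bounded or not. We prove this theorem in a few lines by comparing two slack vectors, without duality, relative interiors, or value functions. We deduce that a finite optimal value is attained, at an extreme point if the polyhedron contains no line, and that the feasible set is connected when there are two levels. Adding linear programming duality, we recover Benson's characterization of unboundedness and, for solvable problems, his parametric reformulation, now without compactness. His assertion of connectedness and his sufficient condition for unboundedness are false for three or more levels. We give counterexamples and prove both under an additional hypothesis.

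**Key Words.** Linear multilevel programming, bilevel programming, faces of polyhedra, slack vectors, connectedness.

## 1. Introduction

In a hierarchy, decisions are made in sequence, and each one narrows the options of those who decide later. The planner at the top must therefore optimize over the outcomes that his subordinates will accept. Even with linear data, these outcomes need not form a convex set. They do, however, form a union of faces of a polyhedron, which is why the problem can be solved by searching among extreme points.

For two levels, this geometry was studied by Candler and Townsley (Ref. 1), Bialas and Karwan (Ref. 2), and Bard (Ref. 3). Bard (Ref. 4) treated bounded problems with more levels. Benson (Ref. 5, Theorem 3.2) proved the face theorem for the model of Section 2, with any number of levels and no boundedness assumption. We take it as the main theorem of Ref. 5, since the results there on attainment and extreme points are derived from it.

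We know of three routes to the theorem. Benson proves a lemma on line segments, extends it to relative interiors, and applies the theory of faces of convex sets. The second route replaces lower-level optimality by complementarity conditions and enumerates their patterns; see Bard and Falk (Ref. 6), Basu, Ryan, and Sankaranarayanan (Ref. 7), and Sugishita and Carvalho (Ref. 8, proof of Lemma 3.2). It is short, but only once strong duality has been proved. The third route introduces the lower-level value function and uses its convexity or concavity, as in the reverse convex formulation of Tuy, Migdalas, and Värbrand (Ref. 9).

The proof given here needs no preliminary theorem and no auxiliary point, multiplier, or function. It consists of multiplying one inequality by a positive number. The idea has antecedents: shrinking an improving step is also the mechanism of Benson's segment lemma, and it is standard that feasible directions depend only on the tight constraints (see Ref. 10). Our contribution is to apply the idea directly to the slack vectors, so that the rest of the apparatus can be discarded.

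Two other statements of Ref. 5, Theorems 3.3 and 4.2, cannot be proved at their stated strength, because they are false when there are at least three levels. We are not aware of an earlier mention of this. Both are true for two levels under Benson's assumptions, which is the case of Theorem 3.3 quoted by Henke, Lefebvre, Schmidt, and Thürauf (Ref. 11).

Section 2 defines the problem. Section 3 proves the face theorem and its geometric consequences; these two sections rely on no cited result. Sections 4 and 5 treat unboundedness and the parametric reformulation, whose statements involve dual variables. They use the duality theorem of linear programming.

## 2. Basic Definitions and Preliminaries

There are $n\ge2$ planners, and planner $i$ controls $x^i\in R^{m_i}$. For $x=(x^1,\dots,x^n)$, define the slack vectors
$$s^i(x)=b^i-\sum_{j=1}^{i}B^{ij}x^j,\qquad s(x)=(s^1(x),\dots,s^n(x)),$$
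where the $B^{ij}$ and $b^i$ are given real matrices and vectors. Let $X=\{x\mid s(x)\ge0\}$.

For $i\ge2$, *problem* $(i)$ is to maximize $\langle a^{ii},x^i\rangle$ over $x^i$, subject to $s^i(x)\ge0$, with $x^1,\dots,x^{i-1}$ fixed. The *feasible set* $F$ consists of the $x\in X$ such that $x^i$ solves problem $(i)$ for every $i\ge2$. With $a=(a^{11},\dots,a^{1n})$, problem (LMPP) is to find
$$\phi=\sup\{\langle a,x\rangle\mid x\in F\}.$$

This is the model of Ref. 5. For $n\ge3$, it differs from the nested model of Ref. 8, in which intermediate planners anticipate later ones. We claim nothing about the nested model.

Benson assumes throughout that $X\neq\emptyset$ and that the following condition holds. We assume it only where we say so.

**(A)** For each $i\ge2$, problem $(i)$ has exactly one optimal solution whenever it is feasible.

Planner $i$ may replace $x^i$ by $x^i+d$ exactly when $B^{ii}d\le s^i(x)$. So the definition of $F$ says that $x\in X$ belongs to $F$ if and only if
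$$B^{ii}d\le s^i(x)\ \Longrightarrow\ \langle a^{ii},d\rangle\le0,\qquad i=2,\dots,n.\tag{1}$$

A *face* of $X$ is a convex subset that contains both endpoints of any segment of $X$ of which it contains an inner point. For $x\in X$, let
$$X(x)=\{y\in X\mid s_r(y)=0\text{ for every component }r\text{ with }s_r(x)=0\}.$$
This polyhedron contains $x$. It is a face, because a nonnegative affine function on a segment that vanishes at an inner point vanishes at both ends. There are finitely many sets $X(x)$, since there are finitely many sets of components.

The face theorem requires nothing more. Its consequences use the following textbook fact (cf. Ref. 12, Chapter 2), whose usual proof we include for completeness.

**Lemma 2.1.** Let $P=\{z\mid Az\le h\}$ be nonempty. Suppose that $Ad\le0$ implies $\langle c,d\rangle\le0$, as is the case when $\langle c,\cdot\rangle$ is bounded above on $P$. Then $\langle c,\cdot\rangle$ attains a maximum on $P$. If $P$ contains no line, it does so at an extreme point.

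**Proof.** Call $y\in P$ *terminal* if no point of $P$ with at least the same objective value has a strictly larger set of tight rows. Since there are finitely many rows, every point of $P$ is matched or exceeded in value by a terminal point.

Let $y$ be terminal, and let $d$ be annihilated by the rows tight at $y$. Choose its sign so that $\langle c,d\rangle\ge0$. Then $Ad\le0$, for otherwise moving from $y$ along $d$ would make a further row tight. Hence $\langle c,d\rangle=0$. The same argument now applies to $-d$, so $Ad=0$.

It follows that terminal points with the same tight rows have the same value. The largest of these finitely many values is the maximum. If $P$ contains no line, then $Ad=0$ forces $d=0$. A terminal point is then the only solution of its tight rows, and so is an extreme point. □

## 3. Geometric Properties

We begin with the main theorem.

**Theorem 3.1.** If $x\in F$, then $X(x)\subseteq F$. Consequently, $F=\bigcup_{x\in F}X(x)$ is a union of finitely many faces of $X$.

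**Proof.** Let $y\in X(x)$. Since $s(y)$ vanishes wherever the nonnegative vector $s(x)$ does, there is an $\varepsilon>0$ with $\varepsilon s(y)\le s(x)$. If $i\ge2$ and $B^{ii}d\le s^i(y)$, then
$$B^{ii}(\varepsilon d)\le\varepsilon s^i(y)\le s^i(x),$$
so $\langle a^{ii},\varepsilon d\rangle\le0$ by (1). Thus $y$ satisfies (1), and $y\in F$. □

This is Theorem 3.2 of Ref. 5, without assumption (A). The proof remains valid if the first planner's constraints involve all of the variables.

**Remark 3.1.** Benson's intermediate results (Ref. 5, Lemma 3.1, Theorem 3.1, and Corollary 3.1) now follow from the theorem. If $x\in F$ is an inner point of a segment of $X$, then the segment lies in the face $X(x)$, and hence in $F$. Therefore, a convex subset of $X$ with a relative interior point in $F$ is contained in $F$.

The next result gives Corollary 3.2 and Theorem 3.4 of Ref. 5, which justify algorithms that search among extreme points.

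**Corollary 3.1.** If $\phi$ is finite, then problem (LMPP) has an optimal solution. If, in addition, $X$ contains no line, then some extreme point of $X$ is optimal.

**Proof.** Apply Lemma 2.1 to each of the finitely many faces in Theorem 3.1, and take the best maximizer. An extreme point of a face of $X$ is an extreme point of $X$. □

We turn to connectedness. Theorem 3.3 of Ref. 5 asserts that $F$ is connected for every $n$. The following example refutes this.

**Example 3.1.** Take three planners with scalar variables. The first has the constraints $-2\le x_1\le2$. The second maximizes $-x_2$ subject to $x_1\le x_2$, $-x_1\le x_2$, and $x_2\le2$. The third maximizes $x_3$ subject to $0\le x_3\le x_2-1$. Then $X$ is nonempty and compact, and (A) holds. However,
$$F=\{(t,\,|t|,\,|t|-1)\mid 1\le|t|\le2\}$$
consists of two disjoint segments. Appending planners whose variables are fixed at zero gives an example for every $n\ge3$.

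Here the third planner's constraints act as a coupling constraint on the first two planners. Such constraints are known to be able to disconnect bilevel feasible sets (Ref. 11). The correct statement involves the projection $\pi(x)=x^1$.

**Theorem 3.2.** Assume that $n=2$ or that (A) holds. Then $F$ is connected if and only if $\pi(F)$ is connected. In that case, any two points of $F$ are joined by a polygonal path in $F$.

**Proof.** If $F$ is connected, so is its continuous image $\pi(F)$. Conversely, let $\pi(F)$ be connected, and fix $x\in F$. Let $C$ be the set of points joined to $x$ by a polygonal path in $F$, and let $D=F\setminus C$. Every convex subset of $F$ lies in $C$ or in $D$.

Each set $\{y\in F\mid y^1=p\}$ is convex: if nonempty, it is the optimal set of a linear program when $n=2$, and a single point under (A). Hence $\pi(C)$ and $\pi(D)$ are disjoint.

By Theorem 3.1, each of them is a finite union of sets $\pi(P)$ with $P$ a polyhedron. Such a set is closed. Indeed, if $p$ is in its closure, then the infimum of $\tau$, subject to $y\in P$ and $|y^1_j-p_j|\le\tau$ for all $j$, is zero and is attained by Lemma 2.1.

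Thus the connected set $\pi(F)$ is the disjoint union of the closed sets $\pi(C)\ne\emptyset$ and $\pi(D)$. Therefore $D=\emptyset$. □

**Corollary 3.2.**

(a) If $n=2$, then $F$ is connected, and $\pi(F)=\pi(X)$ unless $F=\emptyset$.

(b) For any $n$, if (A) holds and $\pi(F)=\pi(X)$, then $F$ is connected.

**Proof.** Since $\pi(X)$ is convex, Theorem 3.2 gives (b) and reduces (a) to the equality $\pi(F)=\pi(X)$ for $F\neq\emptyset$. By (1) at any point of $F$, $B^{22}d\le0$ implies $\langle a^{22},d\rangle\le0$. By Lemma 2.1, problem $(2)$ therefore has an optimal solution for every $x^1\in\pi(X)$. Together with $x^1$, it forms a point of $F$. □

Part (a) can also be deduced from the Lipschitz dependence of linear programming solutions on the right-hand side (Ref. 13, Theorem 10.5). The proof above needs no such estimate.

## 4. Unbounded Case

Following Ref. 5, let $U=U_2\times\dots\times U_n$, where
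$$U_i=\{u^i\ge0\mid (u^i)^TB^{ii}=(a^{ii})^T\}.$$
For $u^i\in U_i$, we have
$$\langle u^i,s^i(x)\rangle=\Big\langle u^i,\,b^i-\sum_{j<i}B^{ij}x^j\Big\rangle-\langle a^{ii},x^i\rangle.\tag{2}$$
Hence the linear program in Theorem 4.3 of Ref. 5 maximizes $\langle a,x\rangle$ over
$$M(u)=\{x\in X\mid\langle u^i,s^i(x)\rangle=0,\ i=2,\dots,n\}.$$

We use the duality theorem in this form (Ref. 13, Chapter 7): if $\max\{\langle c,d\rangle\mid Ad\le h\}$ has a finite value $v$, then some $u\ge0$ satisfies $u^TA=c^T$ and $\langle u,h\rangle=v$. It yields the usual complementarity description of $F$ (cf. Ref. 5, Lemma 2.1).

**Lemma 4.1.** We have $M(u)\subseteq F$ for every $u\in U$. For every $x\in F$, some extreme point $u$ of $U$ satisfies $X(x)\subseteq M(u)$.

**Proof.** If $x\in M(u)$ and $B^{ii}d\le s^i(x)$, then
$$\langle a^{ii},d\rangle=\langle u^i,B^{ii}d\rangle\le\langle u^i,s^i(x)\rangle=0.$$
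So $x\in F$ by (1).

Now let $x\in F$. By (1), $\max\{\langle a^{ii},d\rangle\mid B^{ii}d\le s^i(x)\}=0$ for each $i\ge2$. By duality, the nonnegative linear function $u\mapsto\sum_{i\ge2}\langle u^i,s^i(x)\rangle$ has minimum zero on $U$. Since $U$ contains no line, Lemma 2.1 gives a minimizer $u$ that is an extreme point. Its positive components correspond to slacks that vanish at $x$, and hence on all of $X(x)$. □

**Theorem 4.1.** We have $\phi=+\infty$ if and only if $\langle a,\cdot\rangle$ is unbounded above on $M(u)$ for some $u\in U$. One may take $u$ to be an extreme point of $U$.

**Proof.** By Theorem 3.1, $\phi=+\infty$ if and only if $\langle a,\cdot\rangle$ is unbounded above on one of the finitely many faces $X(x)$, $x\in F$. Apply Lemma 4.1. □

This recovers Theorem 4.3 and Remark 4.1 of Ref. 5. An efficient test should not be expected, since deciding unboundedness is strongly NP-complete already for two levels (Ref. 14).

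**Remark 4.1.** The proof of connectedness in Ref. 5 regards $F$ as the image of the connected set $U$ under the point-to-set map $M$. It overlooks that $M(u)$ may be empty. In Example 3.1, this happens whenever the multipliers of $x_1\le x_2$ and $-x_1\le x_2$ are both positive.

Benson's sufficient condition for unboundedness (Ref. 5, Theorem 4.2) is the next statement without the hypothesis $\pi(F)=\pi(X)$. For $n=2$, his standing assumptions give $F\ne\emptyset$, so this hypothesis holds by Corollary 3.2.

**Theorem 4.2.** Assume that $\pi(F)=\pi(X)$. If $\langle a^{11},x^1\rangle$ is unbounded above on $X$, and $\langle a^{1j},x^j\rangle$ is bounded below on $X$ for each $j\ge2$, then $\phi=+\infty$.

**Proof.** The first term of $\langle a,x\rangle$ takes the same values on $F$ as on $X$, and the other terms are bounded below on $F$. □

**Example 4.1.** The added hypothesis cannot be omitted for $n\ge3$. Let the first planner maximize $x_1$ subject to $x_1\ge0$. Let the second maximize $x_2$ subject to $0\le x_2\le x_1$, and the third maximize $x_3$ subject to $0\le x_3\le1-x_2$. Then (A) holds, $a^{12}=a^{13}=0$, and $(t,0,0)\in X$ for all $t\ge0$. Yet $F=\{(t,t,1-t)\mid0\le t\le1\}$, so $\phi=1$. Further planners can be appended as in Example 3.1.

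## 5. Relationship to a Parametric Concave Minimization Problem

Suppose that $F\ne\emptyset$, so that $U\neq\emptyset$ by Lemma 4.1. For $x\in X$, let
$$g(x)=\min_{u\in U}\sum_{i=2}^n\langle u^i,s^i(x)\rangle.$$
By (2), this is the concave objective function of Section 5 of Ref. 5. Problem $(C_t)$ is to find
$$\phi_t=\inf\{g(x)\mid x\in X,\ \langle a,x\rangle\ge t\},$$
with $\inf\emptyset=+\infty$. The following result is Theorem 5.1 of Ref. 5, without the assumption that $X$ is compact.

**Theorem 5.1.** Assume that problem (LMPP) has an optimal solution. Then:

(a) $\phi$ is the largest $t$ for which $\phi_t=0$;

(b) problems (LMPP) and $(C_\phi)$ have the same optimal solutions.

**Proof.** By Lemma 2.1, the minimum defining $g(x)$ is attained at one of the finitely many extreme points of $U$. Thus, on $X$, $g$ is the minimum of finitely many nonnegative affine functions. Applying Lemma 2.1 to each of them shows that $\phi_t$ is attained whenever $(C_t)$ is feasible.

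By Lemma 4.1, $g$ vanishes exactly on $F$. Hence $\phi_t=0$ if and only if some $x\in F$ has $\langle a,x\rangle\ge t$, that is, if and only if $t\le\phi$. This proves (a). The optimal solutions of $(C_\phi)$ are then the $x\in F$ with $\langle a,x\rangle\ge\phi$, which proves (b). □

The one-dimensional search over $t$ proposed in Ref. 5 therefore also applies to solvable problems with unbounded $X$.

## References

1. CANDLER, W., and TOWNSLEY, R., *A Linear Two-Level Programming Problem*, Computers and Operations Research, Vol. 9, pp. 59–76, 1982.
2. BIALAS, W. F., and KARWAN, M. H., *On Two-Level Optimization*, IEEE Transactions on Automatic Control, Vol. AC-27, pp. 211–214, 1982.
3. BARD, J. F., *Optimality Conditions for the Bilevel Programming Problem*, Naval Research Logistics Quarterly, Vol. 31, pp. 13–26, 1984.
4. BARD, J. F., *Geometric and Algorithmic Developments for a Hierarchical Planning Problem*, European Journal of Operational Research, Vol. 19, pp. 372–383, 1985.
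5. BENSON, H. P., *On the Structure and Properties of a Linear Multilevel Programming Problem*, Journal of Optimization Theory and Applications, Vol. 60, pp. 353–373, 1989.
6. BARD, J. F., and FALK, J. E., *An Explicit Solution to the Multi-Level Programming Problem*, Computers and Operations Research, Vol. 9, pp. 77–100, 1982.
7. BASU, A., RYAN, C. T., and SANKARANARAYANAN, S., *Mixed-Integer Bilevel Representability*, arXiv:1808.03865, 2018.
8. SUGISHITA, N., and CARVALHO, M., *Price of Coupling in Multilevel Linear Programming*, arXiv:2605.25100, 2026.
9. TUY, H., MIGDALAS, A., and VÄRBRAND, P., *A Global Optimization Approach for the Linear Two-Level Program*, Journal of Global Optimization, Vol. 3, pp. 1–23, 1993.
10. FORSGREN, A., and WRIGHT, M. H., *An Elementary Proof of Linear Programming Optimality Conditions without Using Farkas' Lemma*, arXiv:1407.1240, 2014.
11. HENKE, D., LEFEBVRE, H., SCHMIDT, M., and THÜRAUF, J., *On Coupling Constraints in Linear Bilevel Optimization*, arXiv:2402.12191, 2024.
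12. BERTSIMAS, D., and TSITSIKLIS, J. N., *Introduction to Linear Optimization*, Athena Scientific, Belmont, Massachusetts, 1997.
13. SCHRIJVER, A., *Theory of Linear and Integer Programming*, Wiley, Chichester, England, 1986.
14. RODRIGUES, B., CARVALHO, M., ANJOS, M. F., and SUGISHITA, N., *Unboundedness in Bilevel Optimization*, GERAD Report G-2025-22, 2025.
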